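# SOURCE SEPARATION WITH SIDE INFORMATION BEYOND GAUSSIAN MIXTURES: MATCHING BOUNDS ON THE AVERAGE DE-MIXING ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how accurately sources can be separated from noisy linear measurements of their sum, given noisy side information. The joint law is arbitrary, provided that the sources have finite third moments. At every noise level, we determine the minimum mean-squared error, averaged over an i.i.d. Gaussian measurement matrix, up to logarithmic factors and dimension-dependent constants. It is given by a coupling problem that involves neither a matrix nor a decoder. This yields a necessary and sufficient condition for de-mixing at any prescribed polynomial rate.

We then solve the coupling problem asymptotically for two models. For finite Gaussian mixtures with a nonzero innovation, we obtain the exact number of measurements needed for reliable separation and the exact exponent of the average error, with no genericity assumption. This closes the one-measurement gap left by Sabetsarvestani, Renna, Kiraly and Rodrigues. For sources that are a Lipschitz function of the side information plus an independent Ahlfors regular innovation on which summation is bi-Lipschitz, we obtain the exact exponent using a radial projection theorem of Ren.

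## 1. INTRODUCTION

In source separation, several signals must be recovered from their superposition. The decoder often holds further signals correlated with them. For instance, photographs of the two faces of a painted panel help to split an X-ray image of the panel [2].

Sabetsarvestani, Renna, Kiraly and Rodrigues [1] studied this problem for two sources that follow, jointly with their side information, a zero-mean Gaussian mixture model (GMM) with randomly drawn subspaces. Let $r$ be the largest total dimension of the innovations, i.e., of the parts of the sources that the side information leaves undetermined. They showed that, when the two innovation subspaces intersect trivially in every class, $r$ measurements are necessary and $r+1$ are sufficient for the minimum mean-squared error (MMSE) to vanish with the noise. Their analysis builds on [3, 4], where the same gap appears. It does not say which of the two numbers is right, how fast the error decays, or what happens for other laws.

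For general laws, much is known about noiseless recovery. Sufficient conditions in terms of fractal dimensions are given in [5, 6]. Tasso [7] characterised almost sure injectivity of typical projections, including the critical dimension, where measures on a single plane are the exceptional case.

With noise, Jalal et al. [8] determine the number of measurements needed for an arbitrary prior up to multiplicative factors. Such bounds do not determine the decay exponent, which a single measurement can change. Barański, Gutman and Śpiewak [9] bound the probability of a large error at resolution $\sigma$ by $\sigma^{m-D-o(1)}$, for $m$ time-delay measurements of a set of upper box dimension $D<m$. Theirs is a one-sided bound, motivated by a conjecture in [10].

This paper gives two-sided bounds. The rates below refer to the MMSE averaged over an i.i.d. Gaussian matrix.

- For arbitrary sources with finite third moments, one geometric quantity determines the MMSE at every noise level, up to logarithms and dimension-dependent constants (Theorems 1 and 2). This is our main result.
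- For any finite GMM with $r\ge1$, we decide whether the threshold is $r$, $r+1$ or infinite, and we find the decay exponent (Theorem 3). The means, the subspaces and the number of sources are unrestricted.
- For additive Ahlfors regular innovations on which summation is bi-Lipschitz, we find the decay exponent, which can be fractional (Theorem 4).

We use several known ideas: posterior sampling, as in [8]; Le Cam's two-point bound [11]; and second moment estimates of the kind that relate projections and hitting probabilities to capacities [12, 13]. One case of the lower bound in Theorem 4 rests on Ren's radial projection theorem [14], which extends work of Orponen, Shmerkin and Wang [15].

Regarding notation, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $t_+=\max(t,0)$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the noise level and of the running scales. We write $A\lessapprox B$ if this holds up to a power of $\log(1/\sigma)$.

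## 2. PROBLEM STATEMENT

Let $x=(x_1,\dots,x_K)$ collect $K$ sources in $\mathbb R^n$, and let $u=Hx=x_1+\dots+x_K$ be their mixture. Let $y\in\mathbb R^q$ collect all side information signals. No independence among these vectors is assumed. The decoder knows $\Phi\in\mathbb R^{m\times n}$ and observes

$$v=\Phi u+\sigma\xi,\qquad z=y+\sigma\zeta. \tag{1}$$

Here $\xi,\zeta$ are standard Gaussian, and $(x,y),\xi,\zeta,\Phi$ are independent. For a fixed matrix, the separation error is

$$\operatorname{mmse}(\sigma,\Phi)=\mathbb E\,|x-\mathbb E[x\mid v,z]|^2 .$$

It is nondecreasing in $\sigma$. Separation is *reliable* if it tends to zero as $\sigma\to0$. We denote by $M_m(\sigma)$ its average over $\Phi$ with i.i.d. $\mathcal N(0,1)$ entries. Throughout, we assume

$$R=\max\{(\mathbb E|x|^3)^{1/3},(\mathbb E|u|^3)^{1/3}\}<\infty .$$

Our conditions compare $x$ with an alternative $x'$ that shares its side information. Put $u'=Hx'$ and $\Delta=u'-u$. A random triple $(x,x',z)$ is *admissible* if it has the following two properties.

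- **(A1)** The pair $(x,z)$ has the law given by (1), and $(x,x',z)$ has the same law as $(x',x,z)$.
- **(A2)** For every line $\ell\subset\mathbb R^n$ through the origin and every $\theta\in(0,1)$, almost surely,

$$\mathbb P\big(\sigma+\operatorname{dist}(\Delta,\ell)\le\theta|\Delta|\ \big|\ x,z\big)\le\theta^m .$$

By approximation from a countable dense family, the null set in (A2) can be taken independent of $\ell$ and $\theta$. Condition (A2) says that the direction of $\Delta$ is spread over at least $m$ dimensions, down to the angular resolution $\sigma/|\Delta|$. The choice $x'=x$ is always admissible. We define

$$\Gamma_m(\sigma)=\sup\{\mathbb E|x-x'|^2:(x,x',z)\text{ admissible}\}. \tag{2}$$

Both the objective and the constraints are linear in the law of the triple.

## 3. SOURCE SEPARATION WITH SIDE INFORMATION

We first treat arbitrary sources, and then evaluate (2) for two models. Proofs are in the appendices.

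### 3.1. Arbitrary Sources

The necessary condition comes from turning an admissible triple into pairs of signals that the measurements cannot tell apart.

**Theorem 1.** Let $m\ge1$, $\sigma>0$ and $\Gamma=\Gamma_m(\sigma)>0$. Then, with $c>0$ depending only on $m$,

$$M_m(\sigma)\ \ge\ \frac{c\,\Gamma}{\log\big(e+R^3/(\sigma\Gamma)\big)} .$$

The sufficient condition comes from showing that a suitably thinned posterior sample is admissible.

**Theorem 2.** Let $m\ge1$, $\sigma>0$ and $\Gamma=\Gamma_m(\sigma)$. Then, with $C$ depending only on $m$ and $n$,

$$M_m(\sigma)\ \le\ C\,\Gamma\,\log^{m/2}\big(e+R^2/\Gamma\big),$$

where the right side is read as zero if $\Gamma=0$.

For a fixed law, the two theorems give $|\log M_m-\log\Gamma_m|=o(|\log\sigma|+|\log\Gamma_m|)$ wherever $\Gamma_m>0$. The next statement follows.

**Corollary 1.** For every $\alpha\ge0$, as $\sigma\to0$,

$$M_m(\sigma)\le\sigma^{\alpha+o(1)}\iff\Gamma_m(\sigma)\le\sigma^{\alpha+o(1)} .$$

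The same equivalence holds with both inequalities reversed.

**Remark 3.1.** Upper bounds on the decay pass to individual matrices. If $M_m(\sigma)\le\sigma^{\alpha+o(1)}$, then $\sum_i2^{i(\alpha-\epsilon)}M_m(2^{-i})<\infty$ for each $\epsilon>0$. By monotonicity, $\operatorname{mmse}(\sigma,\Phi)\le\sigma^{\alpha+o(1)}$ for almost every $\Phi$. The lower bound concerns the average, and an individual matrix may do better.

**Remark 3.2.** The power $m/2$ in Theorem 2 cannot be lowered. Take one source and no side information. Let $x$ equal a unit vector $b$ with probability $\sigma$, and $0$ otherwise. Then (A1) and (A2) give $\Gamma\le2\sigma^{m+1}$.

If $|\Phi b|\le\sigma\sqrt{\log(1/\sigma)}$ and $x=b$, the likelihood ratio in favour of $b$ is at most $\sigma^{-1/2}$ with probability at least $1/2$. The posterior weight of $b$ is then $O(\sqrt\sigma)$. Hence $M_m\gtrsim\sigma^{m+1}\log^{m/2}(1/\sigma)$.

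### 3.2. GMM Sources

Let $s=(x,y)$ follow a finite GMM with positive weights and arbitrary means and covariances. Put $L(x,y)=(Hx,y)$. We use the following quantities.

- $A_a$ is the affine support of class $a$, $B_a=LA_a$, and $Y_a$ is the projection of $A_a$ on the $y$ coordinates.
- $r_a=\dim A_a-\dim Y_a$ is the innovation dimension of class $a$, and $r=\max_ar_a$.
- $m^*=r+1$ if there are classes with $r_a=r_b=r$, $Y_a=Y_b$ and $A_a\ne A_b$. Otherwise $m^*=r$.
- A pair $(a,b)$, possibly with $a=b$, is *ambiguous* if $Ls=Ls'$ for some distinct $s\in A_a$ and $s'\in A_b$. With $\min\emptyset=\infty$, set

$$\gamma=\min_{(a,b)\text{ ambiguous}}\big[\max(\dim B_a,\dim B_b)-\dim(B_a\cap B_b)\big].$$

**Theorem 3.** Consider model (1) for a finite GMM with $r\ge1$.

(i) If $\gamma=0$ or $m<m^*$, then $\inf_\sigma\operatorname{mmse}(\sigma,\Phi)>0$ for every $\Phi\in\mathbb R^{m\times n}$.

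(ii) If $\gamma\ge1$ and $m\ge m^*$, then separation is reliable with probability 1 for any rotationally invariant random matrix of full rank. Moreover,

$$M_m(\sigma)=\sigma^{\min\{2,\ \gamma,\ m-m^*+1\}+o(1)} .$$

**Remark 3.3.** In the setting and notation of [1], a class is a label quadruple, and $r_a=r_{x_1y_1}+r_{x_2y_2}-r_{y_1}-r_{y_2}$. The condition $\mathcal D_{x|y}=0$ of [1], that the innovation subspaces intersect trivially, says that $L$ is injective on $A_a$. The condition $\gamma\ge1$ says that this holds for every class and, in addition, that distinct supports $A_a$ have distinct images $B_a$.

If the spaces $Y_a$ are pairwise distinct, the additional requirement is automatic and $m^*=r$. The necessary conditions of [1] are then also sufficient. The extra measurement is needed exactly when two different supports of maximal innovation dimension lie over the same side information space. This parallels the exceptional role of a single plane in [7].

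### 3.3. Sources with Regular Innovations

A probability measure $\mu$ with compact support is *$d$-regular* if $C^{-1}t^d\le\mu(B(p,t))\le Ct^d$ for all $p$ in its support and all $0<t\le1$. Uniform laws on compact smooth manifolds and on standard Cantor sets are examples.

**Theorem 4.** Consider model (1) with $x=f(y)+\eta$, where $f$ is Lipschitz, $\mathbb E|y|^3<\infty$, and $\eta$ is independent of $y$. Suppose that $\eta$ has a $d$-regular law, $d>0$, with support $E$, and that $H$ is bi-Lipschitz on $E$. Let $k$ be the dimension of the affine hull of $HE$. Then, for every $m\ge1$,

$$M_m(\sigma)=\sigma^{\min\{2,\ (m-\beta)_+\}+o(1)},\qquad\beta=\min\{d,k-1\}.$$

If $m<d$, then $\inf_\sigma M_m(\sigma)>0$.

The hypotheses on $\eta$ hold, for example, if the sources have independent $d_i$-regular innovations lying in linearly independent subspaces. In that case $d=\sum_id_i$. They can also hold when the innovation subspaces coincide, as Example 3 shows.

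## 4. EXAMPLES

The following examples are analytical and have no side information. We write $e_i$ for the standard basis vectors.

**Example 1.** Let $n=4$. Let $x_1$ be standard Gaussian along $e_1$ or along $e_1+e_2$, with equal probability. Let $x_2$ be independent and Gaussian along $e_2$. In each class the two subspaces intersect trivially, and $r=2$. Yet both classes have the same $B_a$, so $\gamma=0$ and no matrix separates the sources. Thus the sufficient conditions of [1] fail without their assumption of random subspaces.

**Example 2.** Now let $x_1$ lie along $e_1$ or $e_3$, and let $x_2$ lie independently along $e_2$ or $g=e_1+e_2+e_3$. The four planes $B_a$ are distinct, and $e_1+e_2=-e_3+g$. Hence $\gamma=1$ and $m^*=3$. For every $m\ge3$, separation is reliable with probability 1, but $M_m(\sigma)=\sigma^{1+o(1)}$. Further measurements never give an error of the order of the noise variance.

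**Example 3.** Let $n=10$. In each coordinate, let $x_1$ have independent fair digits in $\{0,1\}$ in the odd ternary places and zeros elsewhere. Let $x_2$ have such digits in the even places. Both covariances have full rank, so the two subspaces coincide.

If the digits of a coordinate first differ in place $i$, the sums differ by at least $3^{-i}/2$, while the sources differ by $O(3^{-i})$. So Theorem 4 applies, with $k=10$ and $d=10\log2/\log3\approx6.31$. The average error has a floor for $m\le6$. For $m=7,8,9$, its exponents are $7-d\approx0.69$, $8-d\approx1.69$ and $2$.

## 5. CONCLUSION

For sources with finite third moments, the de-mixing error averaged over a Gaussian matrix is determined by the coupling problem (2), up to logarithms and dimension-dependent constants. This led to exact thresholds and exponents for finite GMMs, and to exact exponents for the regular innovations of Theorem 4.

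For general laws, the logarithm in Theorem 1 means that our bounds do not always distinguish an error floor from logarithmically slow decay. We also do not determine exact exponents for individual matrices.

## APPENDIX A. PROOFS OF THEOREMS 1 AND 2

We begin with an integrated form of Le Cam's bound.

**Lemma 1.** Let $s$ have law $P$, let $x=x(s)$, and let the observation have conditional law $Q_s$. Let $\kappa$ be a symmetric measure on pairs $(s,s')$ whose marginal is at most $P$. Then every estimator $\hat x$ satisfies

$$\mathbb E|x-\hat x|^2\ge\frac14\int|x-x'|^2\,\omega\,d\kappa,\qquad\omega=1-\operatorname{TV}(Q_s,Q_{s'}).$$

*Proof.* By the marginal bound and symmetry, the error is at least

$$\frac12\int\Big(\int|x-\hat x|^2dQ_s+\int|x'-\hat x|^2dQ_{s'}\Big)d\kappa .$$

Replace both laws by $Q_s\wedge Q_{s'}$, which has mass $\omega$. Then use $|x-\hat x|^2+|x'-\hat x|^2\ge|x-x'|^2/2$. ∎

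For Gaussian laws with covariance $\sigma^2I$ and means at distance $t\sigma$, the overlap $\omega$ equals $\omega_0(t)=\mathbb P(|\mathcal N(0,1)|>t/2)$.

### Proof of Theorem 1

Let $\Pi$ be the law of an admissible triple with $G=\mathbb E|x-x'|^2>0$. Define

$$g_\Phi(\Delta)=\Big(1+\frac{|\Delta|^2}{\sigma^2}\Big)^{m/2}e^{-|\Phi\Delta|^2/(2\sigma^2)},\qquad D_\Phi(x,z)=\int g_\Phi(u''-u)\,\Pi(dx''\mid x,z).$$

Since $\mathbb E_\Phi g_\Phi(\Delta)=1$, we have $0<D_\Phi<\infty$ almost everywhere. Write $D=D_\Phi(x,z)$ and $D'=D_\Phi(x',z)$. The measure

$$d\kappa_\Phi=\frac{g_\Phi(\Delta)}{D+D'}\,d\Pi$$

is symmetric. Dropping $D'$ from the denominator shows that its marginal is at most the law of $(x,z)$.

Apply Lemma 1 with $s=(x,z)$, $s'=(x',z)$ and $\omega=\omega_0(|\Phi\Delta|/\sigma)$. Averaging over $\Phi$ and using the Cauchy–Schwarz inequality gives

$$M_m\ge\frac14\int|x-x'|^2\,\frac{\big(\mathbb E_\Phi[g_\Phi(\Delta)\sqrt\omega]\big)^2}{\mathbb E_\Phi[g_\Phi(\Delta)(D+D')]}\,d\Pi. \tag{3}$$

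When the law of $\Phi$ is tilted by $g_\Phi(\Delta)$, the vector $\Phi\Delta/\sigma$ is centred Gaussian with covariance $\frac{|\Delta|^2}{\sigma^2+|\Delta|^2}I_m$. The numerator in (3) is therefore at least $\big(\mathbb E\sqrt{\omega_0(|\xi|)}\big)^2$, a positive constant depending only on $m$.

For the denominator, Gaussian integration gives, for any $\tilde\Delta$,

$$\mathbb E_\Phi[g_\Phi(\Delta)g_\Phi(\tilde\Delta)]=(1-\tau^2)^{-m/2},\qquad\tau^2=\frac{\langle\Delta,\tilde\Delta\rangle^2}{(\sigma^2+|\Delta|^2)(\sigma^2+|\tilde\Delta|^2)} .$$

Let $\ell$ be a line through the origin containing $\Delta$, and put

$$\Theta^2=\frac{\sigma^2+\operatorname{dist}(\tilde\Delta,\ell)^2}{\sigma^2+|\tilde\Delta|^2},\qquad T=\Big(1+\frac{|\Delta|^2}{\sigma^2}\Big)^{m/2}.$$

Then $\tau^2=(1-T^{-2/m})(1-\Theta^2)$, so $(1-\tau^2)^{-m/2}\le\min(T,\Theta^{-m})$.

If $\Theta\le\theta<1/2$, then $\sigma\le|\tilde\Delta|$, and hence $\sigma+\operatorname{dist}(\tilde\Delta,\ell)\le2\theta|\tilde\Delta|$. Take $\tilde\Delta=u''-u$ with $x''\sim\Pi(\cdot\mid x,z)$. By (A2), $\mathbb P(\Theta^{-m}\ge t)\le2^m/t$ for all $t\ge1$. Integrating this tail up to $T$ gives

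$$\mathbb E_\Phi[g_\Phi(\Delta)D]\le1+2^m\log T .$$

By (A1), the same bound holds for $D'$. Thus (3) yields

$$M_m\ge c\ \mathbb E\,\frac{|x-x'|^2}{\log(e+|\Delta|/\sigma)} .$$

The function $1/\log(e+t)$ is convex and decreasing, and Hölder's inequality gives $\mathbb E[|x-x'|^2|\Delta|]\le8R^3$. Jensen's inequality for the probability measure $|x-x'|^2d\Pi/G$ now gives

$$M_m\ge\frac{cG}{\log\big(e+8R^3/(\sigma G)\big)} .$$

Let $G\uparrow\Gamma$ and absorb the factor 8 into $c$. ∎

### Proof of Theorem 2

Consider a triple satisfying (A1), an event $\mathcal G$ symmetric in $x$ and $x'$, and $p\in[0,1]$. *Thinning* by $(\mathcal G,p)$ means replacing $x'$ by $x$, unless $\mathcal G$ occurs and an independent coin with success probability $p$ succeeds. The new law is a symmetric measure plus a measure on the diagonal, and its $(x,z)$ marginal is unchanged. So (A1) is preserved. The event in (A2) never occurs on the diagonal.

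Draw $x'$ from the posterior given $(\Phi,v,z)$, conditionally independently of $x$. Then (A1) holds and $\mathbb E|x-x'|^2=2M_m$. For $\lambda\ge1$, let $\mathcal G=\{|\Phi\Delta|\le2\lambda\sigma\}$. Both $(v-\Phi u)/\sigma$ and $(v-\Phi u')/\sigma$ are standard Gaussian, so

$$\mathbb P(\mathcal G^c)\le2\,\mathbb P(|\xi|>\lambda)\le2^{1+m/2}e^{-\lambda^2/4}.$$

Fix $\theta\le1/2$ and a line $\ell$ spanned by a unit vector $b$. Let $\Phi_\perp$ be the restriction of $\Phi$ to $b^\perp$. Suppose that $\mathcal G$ and the event in (A2) both occur. Write $\Delta=tb+\Delta_\perp$ with $\Delta_\perp\perp b$. Then $\sigma\le\theta|\Delta|$, $|\Delta_\perp|\le\theta|\Delta|$ and $|t|\ge|\Delta|/2$. It follows that

$$|\Phi b|\le2\theta\,(2\lambda+\|\Phi_\perp\|).$$

The vector $\Phi b$ is standard Gaussian in $\mathbb R^m$, and $\Phi b$, $\Phi_\perp$ and $(x,z)$ are independent. Given $(x,z)$, the last event therefore has probability at most $C_1(\lambda\theta)^m$, where $C_1=C_1(m,n)$. Taking $C_1\ge2^m$ makes this bound trivial for $\theta>1/2$.

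Thinning by $(\mathcal G,(C_1\lambda^m)^{-1})$ thus produces an admissible triple. Hence $\mathbb E[|x-x'|^21_{\mathcal G}]\le C_1\lambda^m\Gamma$. By Hölder's inequality,

$$2M_m\le C_1\lambda^m\Gamma+4R^2\,\mathbb P(\mathcal G^c)^{1/3}\le C_1\lambda^m\Gamma+CR^2e^{-\lambda^2/12}.$$

Take $\lambda^2=12\log(e+R^2/\Gamma)$, or let $\lambda\to\infty$ if $\Gamma=0$. ∎

### Two tools for evaluating (2)

**Lemma 2.** If $\inf_\sigma M_j(\sigma)>0$ for some $0\le j<m$, then $M_m(\sigma)\ge\sigma^{m-j+o(1)}$.

*Proof.* There is $g>0$ with $\Gamma_j(\sigma)>g$ for all $\sigma$. For $j\ge1$ this follows from Theorem 2. For $j=0$, (A2) is vacuous and a posterior sample gives $\Gamma_0\ge2M_0$.

Take a triple that is admissible for $j$ and has value at least $g$. With $T=16R^3/g$, the event $|\Delta|>T$ contributes at most $8R^3/T=g/2$ to this value. For $\sigma\le T$, thin by $(\{|\Delta|\le T\},(\sigma/T)^{m-j})$. The event in (A2) now requires $\theta\ge\sigma/T$, so its probability is at most $(\sigma/T)^{m-j}\theta^j\le\theta^m$. Hence $\Gamma_m\gtrsim\sigma^{m-j}$, and Theorem 1 applies. ∎

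**Lemma 3.** Consider an admissible triple and scales $t\ge\delta\ge\sigma$. For a Borel set $U\subset\mathbb R^n$, which may depend on $(x,z)$, let

$$p=\mathbb P(\Delta\in U,\ t\le|\Delta|\le2t\mid x,z).$$

(a) If $N$ balls of radius $\delta$ cover $U\cap B(0,2t)$, then $p\le N(2\delta/t)^m$.

(b) If $U$ lies within $\delta$ of an affine subspace of dimension $k$, then $p\lesssim(\delta/t)^{m-k}$.

(c) If $U$ lies within $\delta$ of a linear subspace of dimension $k\ge1$, then $p\lesssim(\delta/t)^{m-k+1}$.

*Proof.* Note that (A2) is trivially true for $\theta\ge1$. For (a), apply it with $\theta=2\delta/t$ to a line through the origin and each centre. Part (b) follows with $N\lesssim(t/\delta)^k$.

For (c), take a $(\delta/t)$-net of the unit sphere of the subspace, of size $O((t/\delta)^{k-1})$. Every point of $U\cap B(0,2t)$ is within $3\delta$ of a line spanned by a point of the net. Apply (A2) with $\theta=4\delta/t$. ∎

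We will use Lemma 3 after *extending* the triple. Draw $y$, and the class label $J$ if there is one, from their conditional law given $(x,z)$. Independently, draw $(y',J')$ from the same conditional law at $(x',z)$. The extension remains exchangeable, and each side has the law of the model. Since $(y,J)$ and $x'$ are independent given $(x,z)$, Lemma 3 still holds when we condition on $(x,y,J,z)$ and let $U$ depend on these variables.

## APPENDIX B. PROOF OF THEOREM 3

**Part (i).** Put $F(x,y)=(\Phi Hx,y)$. The error at any noise level is at least the MMSE given $Fs$. Suppose the latter is zero. Then $s=\psi(Fs)$ almost surely, for some Borel map $\psi$. This has two consequences.

First, $F$ is injective on every $A_a$. Otherwise the Gaussian law of class $a$ would have nonzero conditional covariance given $Fs$. Since $FA_a\subset\mathbb R^m\times Y_a$, this gives $m\ge r$.

Second, $FA_a=FA_b$ implies $A_a=A_b$. Indeed, both image laws are then equivalent to Lebesgue measure on the common image. The two affine inverses agree with $\psi$ almost everywhere, so they coincide.

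If $\gamma=0$, some ambiguous pair has $B_a=B_b$. As $F$ factors through $L$, we get $FA_a=FA_b$ and hence $A_a=A_b$. Ambiguity then contradicts injectivity.

If $m=r<m^*$, take $a,b$ as in the definition of $m^*$. Counting dimensions gives $FA_a=\mathbb R^m\times Y_a=FA_b$, which contradicts $A_a\ne A_b$. So zero noiseless error forces $\gamma\ge1$ and $m\ge m^*$.

**Part (ii), upper bound.** Put $j=m-m^*+1\ge1$. Since $\gamma\ge1$, $L$ is injective on each $A_a$, and so $\dim B_a=r_a+\dim Y_a$.

Extend an arbitrary admissible triple. Let $\lambda=\log(1/\sigma)$ and $\delta=C_0\lambda\sigma$, with $C_0$ a large constant. Consider the symmetric event

$$\mathcal G=\{|s|,|s'|\le\lambda,\ \ |y-z|,|y'-z|\le\lambda\sigma\}.$$

Its complement has probability $O(e^{-c\lambda^2})$, so by Hölder's inequality it contributes $o(\sigma^2)$ to $\mathbb E|x-x'|^2$. It remains to bound the contribution of each event $\mathcal E=\mathcal G\cap\{J=a,J'=b\}$. By exchangeability, we may assume $\dim B_a\ge\dim B_b$. Let $\epsilon=1$ if $Y_a\not\subset Y_b$, and $\epsilon=0$ otherwise.

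*Step 1: the size of $\Delta$.* Write

$$B_b=\{(u,y):y\in Y_b,\ u\in h_b(y)+V_b\},$$

where $h_b:\mathbb R^q\to\mathbb R^n$ is affine and $V_b$ is a linear subspace of dimension $r_b$. On $\mathcal E$ we have $\operatorname{dist}(y,Y_b)\le|y-y'|\le\delta$, and $\Delta$ is within $\delta$ of $h_b(y)-u+V_b$. We claim that, for $t\ge\delta$,

$$\mathbb P(\mathcal E,\ t\le|\Delta|\le2t\mid s,J,z)\lesssim(\delta/t)^{j-\epsilon}. \tag{4}$$

Lemma 3(b) gives the exponent $m-r_b$. This suffices if $\epsilon=1$, if $r_b<r$, or if $m^*=r+1$.

In the remaining case, $Y_a\subset Y_b$, $r_b=r$ and $m^*=r$. The inequality $\dim B_a\ge\dim B_b$ forces $r_a=r$ and $Y_a=Y_b$. Hence $A_a=A_b$ by the definition of $m^*$. Then $h_b(y)-u\in V_b$, and Lemma 3(c) gives the exponent $m-r+1=j$. This proves (4).

If $\epsilon=1$, choose an affine function $\phi$ of $y$ that vanishes on $Y_b$ but not identically on $Y_a$. Under class $a$, it is either a nonzero constant or a nondegenerate Gaussian variable. So, for either value of $\epsilon$,

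$$\mathbb P(J=a,\ \operatorname{dist}(y,Y_b)\le\delta)\lesssim\delta^\epsilon .$$

Below, sums run over the $O(\lambda)$ scales $t=2^i\delta$ with $\delta\le t\lesssim\lambda$. From (4),

$$\mathbb E[|\Delta|^21_{\mathcal E}]\lesssim\delta^2+\sum_tt^2\delta^\epsilon(\delta/t)^{j-\epsilon}\lessapprox\sigma^{\min(2,j)}. \tag{5}$$

*Step 2: unambiguous pairs.* Consider the affine space $A_a-A_b$. If it misses $\ker L$, then $|L(s-s')|$ is bounded below on it. If it meets $\ker L$, it does so only at $0$, and it is then a linear space on which $L$ is injective. In both cases, on $\mathcal E$,

$$|x-x'|\lesssim\lambda\,|L(s-s')|\le\lambda(|\Delta|+\delta).$$

By (5), the contribution of $\mathcal E$ is $\lessapprox\sigma^{\min(2,j)}$.

*Step 3: ambiguous pairs.* For $t\ge\delta$, the event $\mathcal E\cap\{|\Delta|\le2t\}$ is contained in

$$\mathcal F_t=\{J=a,\ \operatorname{dist}(y,Y_b)\le\delta,\ \operatorname{dist}(Ls,B_b)\le3t\}.$$

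Restrict to $B_a$ the affine functions that vanish on $B_b$, and place the origin in the nonempty set $B_a\cap B_b$. The restrictions form a space of linear functionals of dimension $\dim B_a-\dim(B_a\cap B_b)\ge\gamma$.

Choose $\gamma$ linearly independent ones, including $\phi$ if $\epsilon=1$. Under class $a$ they have a bounded joint density. On $\mathcal F_t$ they are all $O(t)$, and $\phi$ is $O(\delta)$. Hence $\mathbb P(\mathcal F_t)\lesssim\delta^\epsilon t^{\gamma-\epsilon}$. Together with (4), this gives

$$\mathbb P(\mathcal E)\lesssim\delta^\gamma+\sum_t\delta^jt^{\gamma-j}\lessapprox\sigma^{\min(\gamma,j)} .$$

Since $|x-x'|\le2\lambda$ on $\mathcal E$, the contribution of $\mathcal E$ obeys the same bound.

All constants are uniform over admissible triples. Thus $\Gamma_m\lessapprox\sigma^{\min(2,\gamma,j)}$, and Theorem 2 gives the upper bound on $M_m$.

**Part (ii), reliability.** By Remark 3.1, almost every Gaussian matrix is reliable. Reliability depends only on $\ker\Phi$. Indeed, if $\Phi=T\Phi'$, observations through $\Phi'$ at level $\sigma$ can simulate observations through $\Phi$ at level $\sigma\max(1,\|T\|)$. Finally, every rotationally invariant matrix of full rank has a uniformly distributed kernel, as the Gaussian matrix does.

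**Part (ii), lower bound.** The exponent $\min(2,\gamma,j)$ is 1 or 2. So it suffices to prove $M_m\gtrsim\sigma^2$ in all cases, and $M_m\ge\sigma^{1+o(1)}$ when $j=1$ or $\gamma=1$. We apply Lemma 1 with $s=(x,y)$ on the event $\|\Phi\|\le1$, which has positive probability. On this event, $|Ls-Ls'|\lesssim\sigma$ implies $\omega\gtrsim1$.

Since $r\ge1$, some $A_a$ is parallel to a unit vector $(h,0)$. Take a small multiple of Lebesgue measure on a ball in $A_a$, push it forward by $s\mapsto(s,s+\sigma(h,0))$, and symmetrise. The density of class $a$ is bounded below on compact subsets of $A_a$, so the marginal condition holds for $\sigma\le1$. This gives $M_m\gtrsim\sigma^2$.

If $j=1$, part (i) gives $\inf_\sigma M_{m-1}(\sigma)>0$, and Lemma 2 applies.

If $\gamma=1$, take an ambiguous pair for which $I=B_a\cap B_b$ has codimension at most one in both spaces. Let $\psi_a,\psi_b$ be the affine inverses of $L$ on $B_a,B_b$. By ambiguity, their $x$ components are at distance $\gtrsim1$ on some ball $O\subset I$, which is a point if $\dim I=0$.

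Let $\nu_a$ be a unit normal to $I$ within $B_a$, or $0$ if $B_a=I$. Define $\nu_b$ likewise. Push forward a small multiple of Lebesgue measure on $O\times[0,\sigma]$ by

$$(p,t)\mapsto\big(\psi_a(p+t\nu_a),\ \psi_b(p+t\nu_b)\big),$$

and symmetrise. The marginal condition holds as before, and the mass is $\gtrsim\sigma$. For small $\sigma$, the pairs satisfy $|x-x'|\gtrsim1$ and $|Ls-Ls'|\le2\sigma$. Hence $M_m\gtrsim\sigma$. ∎

## APPENDIX C. PROOF OF THEOREM 4

Let $\mu$ be the law of $H\eta$. It is $d$-regular with support $S=HE$. Write $\pi_u(u')=(u'-u)/|u'-u|$, and let $\dim_H$ denote Hausdorff dimension. Step 3 below uses the following result.

**Radial projection theorem** (Ren [14, Theorem 1.1]). Let $l$ be a positive integer, and let $X,Y\subset\mathbb R^n$ be Borel sets with $\dim_HX,\dim_HY\le l$. If $X$ is not contained in an $l$-plane, then

$$\sup_{u\in X}\dim_H\pi_u(Y\setminus\{u\})\ge\min(\dim_HX,\dim_HY).$$

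**Upper bound.** For $m\le\beta$, use $M_m\le R^2$. For $m>\beta$, extend an admissible triple and take $\lambda,\delta$ as in Appendix B. Outside an event contributing $o(\sigma^2)$, we have $|y-y'|\le2\lambda\sigma$.

Since $f$ is Lipschitz, $\Delta$ then lies in the $\delta$-neighbourhood $U$ of $S-H\eta$, where $\eta=x-f(y)$. Since $H$ is bi-Lipschitz on $E$, we also have $|x-x'|\lesssim|\Delta|+\delta$.

By regularity, $O((t/\delta)^d)$ balls of radius $\delta$ cover $U\cap B(0,2t)$. Moreover, $S-H\eta$ lies in a linear subspace of dimension $k$. Lemma 3(a) and (c) therefore bound the probability of each dyadic shell by $O((\delta/t)^{m-\beta})$. Summing over $\delta\le t\lesssim1$ gives $\Gamma_m\lessapprox\sigma^{\min(2,m-\beta)}$. Apply Theorem 2.

**Lower bound.** Revealing $y$ can only lower the error, and it leaves the problem of estimating $\eta$ from $\Phi H\eta+\sigma\xi$. The MMSE of $H\eta$ is at most $K$ times that of $\eta$. So we may assume that there is one source $x=u\sim\mu$ and no side information.

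*Step 1: $M_m\gtrsim\sigma^2$.* Use Lemma 1 on $\|\Phi\|\le1$ with

$$\kappa=c\,\sigma^{-d}\,1_{\{|u-u'|\le\sigma\}}\ \mu\otimes\mu .$$

For small $c$, regularity gives the marginal condition. It also gives $\mu(B(u,\sigma)\setminus B(u,c_1\sigma))\gtrsim\sigma^d$ for all $u\in S$ and a small fixed $c_1>0$. The claim follows.

*Step 2: a floor for $0\le m<d$.* For $m=0$, this holds because $\mu$ is not a point mass. Let $m\ge1$ and $\sigma\le1$, and let $u'$ be a posterior sample. Write $\varphi$ for the density of $\sigma\xi$, and $p_\Phi$ for the density of $v$ given $\Phi$.

Given $\Phi$, the triple $(u,u',v)$ has density $\varphi(v-\Phi u)\varphi(v-\Phi u')/p_\Phi(v)$ with respect to $\mu\otimes\mu\otimes dv$. Also,

$$\mathbb E_\Phi\int\varphi(v-\Phi u)\varphi(v-\Phi u')\,dv=\big(2\pi(2\sigma^2+|\Delta|^2)\big)^{-m/2}\le|\Delta|^{-m}.$$

Splitting according to whether $|v|>T$ and whether $p_\Phi(v)<p_0$, we obtain

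$$\mathbb P(|\Delta|\le t)\le\mathbb P(|v|>T)+p_0\operatorname{vol}B(0,T)+\frac1{p_0}\iint_{|\Delta|\le t}|\Delta|^{-m}\,d\mu\,d\mu .$$

The integral is $O(t^{d-m})$ by regularity. Choose $T$, then $p_0$, then $t$, all independent of $\sigma$, so that each term is at most $1/4$. Then $2M_m\ge t^2/4$.

If $d>k-1$, there is thus a floor for all $m\le k-1=\beta$, and Lemma 2 gives $M_m\ge\sigma^{m-\beta+o(1)}$ for larger $m$. If $d\le k-1$, then $\beta=d$, and only the case $m\ge d$ remains.

*Step 3: $M_m\ge\sigma^{m-d+o(1)}$ when $d\le k-1$ and $m\ge d$.* Fix $0<\alpha<\alpha'<d$. For an integer $N\ge1$, let $S_N$ be the set of $u\in S$ for which some probability measure $\nu_u$ on $\{u'\in S:|u'-u|\ge1/N\}$ satisfies

$$\nu_u\{u':\operatorname{dist}(u'-u,\ell)\le\theta|u'-u|\}\le N\theta^{\alpha'} \tag{6}$$

for all lines $\ell$ through the origin and all $\theta>0$.

If $\dim_H\pi_u(S\setminus\{u\})>\alpha'$, then $u$ belongs to some $S_N$. To see this, apply Frostman's lemma [16] to one of the compact sets $\pi_u(\{u'\in S:|u'-u|\ge1/N\})$, lift the resulting measure through $\pi_u$, and enlarge $N$.

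Suppose every $S_N$ were $\mu$-null. Then some Borel set $X\subset S$ of full measure would miss them all. Such an $X$ is dense in $S$, and $\dim_HX=\dim_HS=d$ by regularity. Since $\lceil d\rceil\le k-1$, $X$ lies in no $\lceil d\rceil$-plane. This contradicts the radial projection theorem with $Y=S$. We may therefore fix $N$ such that $S_N$ has positive outer measure. Constants below may depend on $N,\alpha,\alpha'$.

Let $\ell(u,u')$ be the line through $u$ and $u'$, and let $T_h(u,u')$ be its closed $h$-neighbourhood. The distance from $u''$ to this line is $|u''-u|$ times the sine of the angle between $u''-u$ and $u'-u$. For $u\in S_N$, (6) and regularity therefore give

$$\iint\operatorname{dist}(u'',\ell(u,u'))^{-\alpha}\,d\nu_u(u')\,d\mu(u'')\lesssim\int|u''-u|^{-\alpha}d\mu(u'')\lesssim1 .$$

By two applications of Markov's inequality, there is a set $Z_u\subset\operatorname{supp}\nu_u$ with $\nu_u(Z_u)\ge1/2$ such that $\mu(T_h(u,u'))\lesssim h^\alpha$ for all $u'\in Z_u$ and all $h>0$.

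Let $\sigma\le1/(2N)$. For a large constant $C_2$, define the symmetric Borel set

$$W=\Big\{(u,\tilde u)\in S^2:\ |u-\tilde u|\ge\tfrac1{2N},\ \ \mu(T_h(u,\tilde u))\le C_2h^\alpha\text{ for all }h\ge\sigma\Big\}.$$

Moving $u'\in Z_u$ by at most $\sigma$ changes the distance from any point of $S$ to $\ell(u,u')$ by $O(\sigma)$. Hence the section $W_u$ contains every point of $S$ within $\sigma$ of $Z_u$.

By (6), balls of radius $3\sigma$ have $\nu_u$-measure $O(\sigma^\alpha)$. So $Z_u$ contains $\gtrsim\sigma^{-\alpha}$ points that are $3\sigma$-separated. By regularity, $\mu(W_u)\gtrsim\sigma^{d-\alpha}$ for all $u\in S_N$. Since $u\mapsto\mu(W_u)$ is Borel and $S_N$ has positive outer measure,

$$(\mu\otimes\mu)(W)\gtrsim\sigma^{d-\alpha}. \tag{7}$$

Give $(u,u')$ the law $c\,\sigma^{m-\alpha}1_W\,\mu\otimes\mu$ off the diagonal. Place the remaining mass on the diagonal so that both marginals are $\mu$. Then (A1) holds.

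To check (A2), let $\rho=\operatorname{diam}S$ and fix $u,\ell,\theta$. If the event in (A2) has positive probability, some $\tilde u\in W_u$ satisfies it, and this forces $\sigma\le\theta\rho$. Every other point of $S$ satisfying it lies in $T_{2\theta\rho}(u,\tilde u)$. The probability is therefore at most

$$c\,\sigma^{m-\alpha}C_2(2\theta\rho)^\alpha\le c\,C_2\,2^\alpha(\theta\rho)^m\le\theta^m,$$

provided that $c$ is a small enough constant.

The coupling is thus admissible, and (7) gives $\Gamma_m\gtrsim\sigma^{m+d-2\alpha}$. Apply Theorem 1 and let $\alpha\uparrow d$. Together with Steps 1 and 2, this proves the lower bound in every case. ∎
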